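# Natural Oligopolies in Fixed-Price Erlang-B Capacity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study providers who buy servers in order to compete for a congestible market. Each provider is an Erlang-B loss system with real-valued capacity. Prices are fixed, customers equalize blocking probabilities, and a server costs $c$ times the revenue from one unit of load. We classify the pure Nash equilibria for every market size, every $c$ and every number of potential providers. The active providers always have equal size. If $c<1$, their number is less than
$$M(c)=\frac{\log(1/c)}{\log(1/c)-1+c},$$
however large the market is. When $M(c)>3$ and there are enough potential providers, the largest integer below $M(c)$ is attained in all sufficiently large markets. For $c<1$, a weaker concentration bound, also independent of market size, holds for mixed and coarse correlated equilibria. Pure equilibria with fewer providers always have a higher blocking probability, despite the gains from pooling. The proofs rest on a monotonicity property of the returns to scale of Erlang's formula.

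## I. Introduction

A large service system meets a given quality of service with fewer servers per customer than a small one. This advantage is a natural explanation for concentration in congestible industries, and it is a common argument in favour of mergers.

Cooperative game theory has examined it at fixed capacities. With captive customers, complete pooling is stable in several standard models [1]. Singhal, Kavitha and Nair [2] let customers move between coalitions of Erlang-B providers. They found that the configurations which resist mergers and splits are essentially duopolies, and that the larger coalition attracts more than its proportional share. This conclusion needs a restriction on the coalitions that may deviate: under unrestricted blocking, nothing is stable [3]. It also needs the servers to be given, so that nobody can enter, expand or shrink.

These works therefore leave open whether such a market stays concentrated when servers can be bought. There is reason to doubt it. Under square-root staffing, the cost advantage of scale fades as firms grow, which suggests that a large market has room for many firms. We show that at a fixed price this is false whenever a fully loaded server pays for itself. We keep the customer model of [2], let providers choose their capacities, and use ordinary Nash equilibrium.

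Capacity competition has been studied for pairs of single-server queues [4]–[6], where incentives can outweigh the benefit of a common queue [5]. The equilibrium theory of Johari, Weintraub and Van Roy [7] includes prices and entry, but assumes nonincreasing returns to investment. Investment in the number of Erlang servers has increasing returns. Allon and Gurvich [8] study approximate equilibria among a given set of large providers, and Qiu et al. [9] study two fixed-price providers with jointly convex latency. The idea that investment in quality can keep a growing market concentrated is due to Shaked and Sutton [10] and Sutton [11]. Our first-order analysis parallels that of Tullock contests, where a constant exponent $r>1$ permits at most $r/(r-1)$ active players [12], [13]. Here the exponent is not a parameter. It depends on the size and load of each firm, and controlling it is the main difficulty. We know of no earlier solution of the Erlang-B capacity game.

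The paper makes five contributions. Throughout, prices are fixed and capacity costs are linear.

1. We prove that, at a fixed load per server, the returns to scale of Erlang's formula decrease with size to an explicit limit (Theorem 1).

2. For real capacities and a common cost $c$, we classify all pure equilibria, with no traffic approximation. If at least three providers are viable, a pure equilibrium exists for any number of potential entrants (Theorem 2).

3. For $c<1$, fewer than $M(c)\le 2/(1-c)$ providers are active in any pure equilibrium (Theorem 3). For example, at $c=1/2$ no market supports four. The bound survives pooling agreements, unequal costs and elastic demand (Theorem 4).

4. Starting from a pure equilibrium, mergers that leave at least two firms and are not followed by entry raise the equilibrium blocking probability. Merging into a duopoly is nevertheless profitable (Theorem 5).

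5. For $c<1$, we bound concentration from below in every coarse correlated equilibrium (Theorem 6), and find the operating regime of the pure equilibria in large markets (Theorem 7).

## II. Model and Preliminaries

### A. System model

There are $n\ge2$ potential providers. Requests arrive as a Poisson process of rate $\Lambda>0$, and the mean job size is one. Provider $i$ installs $x_i\ge0$ servers, and is *active* if $x_i>0$. A system with capacity $x>0$ and offered load $a>0$ blocks a fraction $B(x,a)$ of its jobs, where
$$\frac1{B(x,a)}=\int_0^\infty e^{-t}\Big(1+\frac ta\Big)^x\,dt. \tag{1}$$
This is the standard continuation of the Erlang-B formula to real $x$ [14]. Capacities are real, except that Theorem 6 also covers integer capacities.

Write $H=-\log B$. Subscripts $x$ and $a$ denote partial derivatives. Define
$$\rho=\frac ax,\quad \eta=\rho(1-B),\quad \sigma=-\frac1{H_a},\quad P=-\frac{H_x}{H_a},\quad r=\frac P\rho,\quad \nu=\frac r{r-1}.$$
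Here $\rho$ is the load per server and $\eta$ is the utilization. The quantity $P$ is the extra load that an extra server supports at unchanged blocking. Thus $r$, the ratio of marginal to average load, measures *returns to scale*.

We also use
$$\ell(u)=\frac{\log(1/u)}{1-u}=\int_0^1\frac{dt}{1-t+tu},\qquad p(u)=u\,\ell(u),\qquad h(u)=u-1-\log u .$$
The integral shows that on $(0,\infty)$ the function $\ell$ is strictly decreasing, $p$ is strictly increasing, and $\ell(u)\ge 2/(1+u)$. Also $\ell(1)=1$.

### B. User behavior: Wardrop equilibrium

As in [2], the active providers receive rates $\lambda_i>0$ that sum to $\Lambda$ and equalize $B(x_i,\lambda_i)$. Inactive providers receive nothing. The split exists and is unique whenever someone is active, because $B(x,\cdot)$ increases continuously from 0 to 1. It is smooth in the positive capacities by the implicit function theorem.

If only $x_i$ changes, then $d\lambda_i=P_i\,dx_i-\sigma_i\,dH$, and $d\lambda_j=-\sigma_j\,dH$ for the other active providers. These changes sum to zero, so
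$$\frac{\partial\lambda_i}{\partial x_i}=P_i\Big(1-\frac{\sigma_i}{W}\Big),\qquad W=\sum_{j\text{ active}}\sigma_j . \tag{2}$$
The following theorem controls the terms of (2).

**Theorem 1.** *The following hold for all $x,a>0$.*

*(i) $r>\ell(\eta)>1$. The function $r(x,a)$ is strictly increasing in $x$ and strictly decreasing in $a$, and $H$ is convex in $\log a$.*

*(ii) $aP_a/P>1/2$.*

*(iii) For fixed $\rho>0$, $r(x,\rho x)$ is strictly decreasing in $x$, and tends to $\max\{\ell(\rho),1\}$ as $x\to\infty$.*

*(iv) For fixed $\rho>0$, $\nu(x,\rho x)/x$ is decreasing in $x$.*

**Proof:** See Appendix A. ∎

The inequality $r>1$ is the classical economy of scale [15]. Statement (iii) is the key fact. Growth at a fixed load per server weakens the returns to scale, but does not exhaust them if $\rho<1$.

Statements (ii) and (iii) give
$$P_x+\rho P_a\le0,\qquad P_x<0 . \tag{3}$$
All active providers lie on one level curve of $B$, so we also need to compare points on such a curve.

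**Lemma 1.** *As $x$ increases along a level curve of $B$:*

*(i) $\rho$ and $\sigma$ strictly increase;*

*(ii) $r$ and $(x-a)/\sqrt a$ strictly decrease;*

*(iii) for any $c>0$, $(P-c)/\sigma$ strictly decreases on the part of the curve where $\rho\ge c$.*

**Proof:** See Appendix A. ∎

The second claim in (ii) is the Erlang-B counterpart of a result of D'Auria [16].

### C. Capacity game: Preliminaries

Revenue is one per unit of offered load, as in [2], and each server costs $c>0$. Providers choose capacities simultaneously and earn
$$\Pi_i=\lambda_i-cx_i .$$
A player may be a single provider or a coalition that invests as one firm. The case $c<1$ is the one in which a fully loaded server earns more than it costs.

Call an integer $m\ge1$ *viable* if
$$\nu\Big(\frac{\Lambda}{cm},\frac\Lambda m\Big)\ge m . \tag{4}$$
By Theorem 1, the left side exceeds one and decreases in $m$. The viable integers are therefore $1,\dots,m^*$ for some finite $m^*=m^*(\Lambda,c)$.

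For $m\ge2$, consider the equation
$$P\Big(y,\frac\Lambda m\Big)=\frac{cm}{m-1}. \tag{5}$$
Its left side strictly decreases in $y$ by (3), and tends to infinity as $y\to0$ because $P>\rho$. Condition (4) says that at $y=\Lambda/(cm)$ the left side is at most the right side. Hence (5) has a solution $y\le\Lambda/(cm)$ exactly when $m\le m^*$.

This solution is unique, and we denote it by $y_m$. An *$m$-profile* is a capacity vector with $m$ entries equal to $y_m$ and all others zero.

## III. Equilibrium Configurations

### A. Classification of pure equilibria

**Theorem 2.** *Let $\Lambda>0$, $c>0$ and $n\ge2$.*

*(i) Every pure Nash equilibrium is an $m$-profile with $2\le m\le\min\{n,m^*\}$.*

*(ii) In any such profile, no active provider gains by deviating. The profile is an equilibrium if and only if $m=n$ or*
$$B(x,cx)\ge B\Big(y_m,\frac{\Lambda-cx}{m}\Big)\quad\text{for all }0<x<\Lambda/c. \tag{6}$$

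*(iii) Condition (6) holds if $m=m^*\ge3$. Thus, when $m^*\ge3$, there is an equilibrium with $\min\{n,m^*\}$ active providers for every $n$.*

**Proof:** See Appendix B. ∎

Statement (i) excludes every equilibrium with a dominant firm. Statement (ii) says that, despite increasing returns, the first-order condition and a nonnegative profit suffice for an incumbent to be optimizing globally. Condition (6) says that no entrant makes a profit.

If $m^*=1$, there is no pure equilibrium. If $m^*=2$ and $n\ge3$, existence depends on (6), and Section VII shows that both outcomes occur.

### B. The number of active providers

For $0<c<1$, note that
$$M(c)=\frac{\ell(c)}{\ell(c)-1}\le\frac2{1-c}.$$

**Theorem 3.** *The number $m^*(\Lambda,c)$ is nondecreasing in $\Lambda$.*

*(i) If $c<1$, then $m^*<M(c)$ for every $\Lambda$, and $m^*=\lceil M(c)\rceil-1$ for all sufficiently large $\Lambda$.*

*(ii) As $\Lambda\to\infty$, $m^*\sim2(\Lambda/\pi)^{1/3}$ if $c=1$, and $m^*\sim\sqrt{(1-1/c)\Lambda}$ if $c>1$.*

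**Proof:** See Appendix C. ∎

By Theorem 2(iii), these numbers are attained in equilibrium whenever $n\ge m^*\ge3$.

The intuition for (i) is as follows. Entry pushes the load per server down towards the break-even value $c$. At that load, returns to scale exceed $\ell(c)>1$ at every size. A firm with a small market share then gains by expanding, because the customers it takes barely relieve its rivals. The number of firms can grow without bound only if $c\ge1$, when no server makes a profit unless it is oversubscribed.

### C. Coalitions, unequal costs and elastic demand

The upper bound holds in a wider model. Fix any partition of the providers into coalitions. Coalition $C$ pools its $x_C=\sum_{i\in C}x_i$ servers, and divides its revenue in proportion to the $x_i$, as in the proportional payoff vector of [2]. Each provider chooses its own $x_i$, at a unit cost $c_i>0$.

Revenue may be either the offered load $\lambda_C$ or the carried load $\lambda_C(1-B)$. The market size may be any positive, nonincreasing, continuously differentiable function $\Lambda(B)$ of the common blocking probability.

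**Theorem 4.** *In this wider model, suppose that $c_i\le c<1$ for all $i$. Then in every pure Nash equilibrium, fewer than $M(c)$ coalitions have positive capacity.*

**Proof:** See Appendix C. ∎

In particular, concentration does not depend on total revenue being constant.

## IV. Mergers

At fixed capacities, pooling lowers blocking. A merger also changes the incentive to invest, and the next theorem shows that this second effect is always the stronger one. Let $B_m$ be the blocking probability in the $m$-profile, and $\Pi^{(m)}$ the profit of each active provider.

**Theorem 5.** *Let $2\le j<m\le m^*$. Then:*

*(i) $B_j>B_m$ and $jy_j<my_m$;*

*(ii) $\Pi^{(2)}>(m-1)\,\Pi^{(m)}$.*

**Proof:** See Appendix C. ∎

Suppose that $m$ providers are active in a pure equilibrium, that mergers leave $j\ge2$ firms, and that nobody enters. By Theorems 2 and 5, the new game has a pure equilibrium, and every one of its pure equilibria is worse for customers. By (ii), any $m-1$ of the providers gain by merging, even when they anticipate the change in capacities.

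We can now revisit the stable duopolies of [2]. Under the RB-PA rule of that paper, capacities are held fixed. A configuration is blocked if a union of coalitions, or a part of one coalition, obtains more than its members' present revenue however the outsiders regroup.

**Corollary 1.** *Suppose the coalitions of a partition are the players of the capacity game, and their capacities form a pure equilibrium. Let every member own a positive capacity and be paid proportionally. The configuration is RB-PA stable if and only if there are exactly two coalitions. These have equal capacities and equal market shares.*

**Proof:** By Theorem 2 there are $m\ge2$ coalitions of equal capacity. If $m\ge3$, a union of $m-1$ of them is larger than every remaining system. By Lemma 1(i) it has the highest load per server, so it obtains more than $(m-1)\Lambda/m$ and blocks.

If $m=2$, a merger gains nothing. A proper part of one coalition holds less than half of all servers. When the outsiders unite, it receives less than its proportional share, by Lemma 1(i). So it cannot block. ∎

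Thus the duopoly of [2] survives investment, but the dominant coalition does not.

## V. Mixed and Correlated Equilibria

Pure equilibria may fail to exist, so we next allow randomization. Let the admissible capacities be either all nonnegative reals or all nonnegative integers.

A random capacity vector $\mathbf x$ is a *coarse correlated equilibrium* if $\mathbb E\,\Pi_i(\mathbf x)\ge\mathbb E\,\Pi_i(z,\mathbf x_{-i})$ for all $i$ and all admissible $z$. Mixed Nash equilibria are a special case. With integer capacities they always exist, since only the finitely many choices up to $\Lambda/c$ are relevant.

Let $X=\sum_ix_i$, and let $K=\sum_i(x_i/X)^2$ be the Herfindahl index of capacity, with $K=1$ if $X=0$.

**Theorem 6.** *Let $c<1$, let $z$ be an admissible capacity with $\Lambda\le z<\Lambda/c$, and put $\gamma=cz/\Lambda$. Every coarse correlated equilibrium satisfies*
$$\mathbb E K\ge\gamma^2(1-\gamma)^3 .$$
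*With real capacities, one may take $\gamma=\max\{c,2/5\}$ for all $n$ and $\Lambda$.*

**Proof:** See Appendix C. ∎

With integer capacities, the same value of $\gamma$ is approached as $\Lambda\to\infty$. When someone is active, Lemma 1(i) shows that the largest market share is at least $K$. The proof is an escalation argument in the style of Sutton [11]: a fragmented market can be captured by one large system. We do not claim that this constant is sharp.

## VI. Large Markets

**Theorem 7.** *Fix $c<1$ and an integer $m$ with $2\le m<M(c)$. Put $q=cm/(m-1)$. Let $\bar\rho=p^{-1}(q)$ if $q<1$, and $\bar\rho=q$ otherwise. As $\Lambda\to\infty$, the load per server in the $m$-profile tends to $\bar\rho$. Moreover:*

*(i) If $q<1$, then $\Lambda^{-1}\log(1/B_m)\to h(\bar\rho)/(m\bar\rho)>0$. If $q\ge1$, then $B_m\to1-1/q$.*

*(ii) Put $k=mh(c)/c$. Condition (6) holds for all large $\Lambda$ if $\bar\rho<\log(1+k)/k$. It fails for all large $\Lambda$ if $\bar\rho>\log(1+k)/k$.*

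**Proof:** See Appendix C. ∎

With more than $1/(1-c)$ firms, blocking is exponentially small. With fewer, a positive fraction of jobs is lost. The load per server tends to one, as under square-root staffing, only when $m=1/(1-c)$. Since $\log(1+k)<k$, only the exponential regime withstands entry.

## VII. Numerical Computations

The following rounded values come from the closed forms above and are not used in the proofs.

A sufficiently large market makes $m$ providers viable exactly when $c$ exceeds the root $c_m$ of $M(c)=m$.

| $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $c_m$ | 0.203 | 0.417 | 0.546 | 0.629 |

At $c=0.6$ we have $M(c)\approx4.61$, and Theorem 7 gives the following large-market behavior.

| $m$ | Total capacity$/\Lambda$ | Blocking | Deters entry |
|---|---|---|---|
| 4 | 1.54 | $\log(1/B)\approx0.031\,\Lambda$ | yes |
| 3 | 1.23 | $\log(1/B)\approx0.008\,\Lambda$ | no |
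| 2 | 0.83 | $B\to1/6$ | no |

At both $c=0.3$ and $c=0.4$, large markets have $m^*=2$. The duopoly deters entry at $c=0.3$, where $\bar\rho\approx0.39$ and the threshold in Theorem 7(ii) is about $0.44$. It does not at $c=0.4$, where these values are about $0.65$ and $0.60$.

## VIII. Conclusions

We solved the fixed-price Erlang-B capacity game in pure strategies. When a loaded server pays for itself, the number of competitors is bounded in terms of the cost of capacity alone. The active firms have equal size, and equilibria with fewer firms serve customers worse. The best constant for mixed equilibria remains open, as do the corresponding questions for delay systems and for providers who also set prices.

## Appendix A: Proofs of Theorem 1 and Lemma 1

We use the following standard fact.

**(C)** Under a density proportional to $w(t)e^{\theta\psi(t)}$, with $\psi$ strictly increasing, the mean of a strictly increasing function $f$ is strictly increasing in $\theta$. Indeed, its derivative is $\operatorname{Cov}(f,\psi)>0$.

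Let $S$ have density proportional to $s^xe^{-as}$ on $(1,\infty)$. Differentiating (1) and substituting $s=1+t/a$ gives
$$J:=xH_x=x\,\mathbb E\log S,\qquad I:=-aH_a=x\,\mathbb E[1-1/S].$$
Integrating the derivative of $s^xe^{-as}$ over $(1,\infty)$ gives $\mathbb E[1/S]=\eta$. Hence $0<\eta<1$, and
$$I=x(1-\eta)=x-a+aB,\qquad r=\frac JI=\frac{\mathbb E\log S}{\mathbb E[1-1/S]}. \tag{7}$$
At fixed $\rho$, it follows that
$$\frac d{dx}H(x,\rho x)=\frac{J-I}x=(r-1)(1-\eta). \tag{8}$$

**Proof of Theorem 1(i).** Jensen's inequality gives $\mathbb E\log S>\log(1/\eta)$, so $r>\ell(\eta)>1$.

By (7), $r$ is the mean of the increasing function $\ell(1/s)$ under the density proportional to $(1-1/s)s^xe^{-as}$. Both monotonicity claims follow from (C). Fact (C) also shows that $I$ decreases in $a$, so $H$ is convex in $\log a$.

**Proof of Theorem 1(ii).** We have $xB_x=-BJ$ and $aB_a=BI$. From (7),
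$$aJ_a=-xI_x=-x+aBJ,\qquad aI_a=-x\eta+aBI .$$
Since $P=\rho J/I$,
$$\frac{aP_a}P=1-\frac xJ+\frac{x\eta}I=\frac{1-1/r}{1-\eta}.$$
This exceeds $1/2$, because $r>\ell(\eta)\ge2/(1+\eta)$.

**Proof of Theorem 1(iii).** Fix $\rho$. The function $\varphi(s)=\log s-\rho s$ is strictly concave on $[1,\infty)$, with maximum $\varphi^*$ at $\max\{1,1/\rho\}$. For $v>0$, write
$$\{s\ge1:\varphi(s)\ge\varphi^*-v\}=[\alpha,\beta].$$
As $v$ grows, $\beta$ strictly increases, and $\alpha$ decreases until it equals one. Put
$$F_1(v)=\int_\alpha^\beta\log s\,ds,\qquad F_2(v)=\int_\alpha^\beta(1-1/s)\,ds.$$
Insert $e^{x(\varphi(s)-\varphi^*)}=x\int_{\varphi^*-\varphi(s)}^\infty e^{-xv}dv$ in (7) and exchange the integrals. This gives
$$r(x,\rho x)=\frac{\int_0^\infty e^{-xv}F_1(v)\,dv}{\int_0^\infty e^{-xv}F_2(v)\,dv}.$$
By (C), it suffices to show that the continuous function $F_1/F_2$ is strictly increasing.

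*Case 1: $\alpha=1$.* The ratio is the average of the increasing function $\ell(1/s)$ over $[1,\beta]$, with weight $1-1/s$. It strictly increases with $\beta$.

*Case 2: $\alpha>1$.* Here $\rho<1$ and $\varphi(\alpha)=\varphi(\beta)$, that is, $\log(\beta/\alpha)=\rho(\beta-\alpha)$. Hence $F_2=(1-\rho)(\beta-\alpha)$. Let $d=\frac12\log(\beta/\alpha)$, which increases with $v$. Then
$$\alpha=\frac{de^{-d}}{\rho\sinh d},\qquad\beta=\frac{de^{d}}{\rho\sinh d}.$$
Since $F_1=\beta\log\beta-\alpha\log\alpha-(\beta-\alpha)$, we obtain
$$\frac{F_1}{F_2}=\frac{\log(1/\rho)-1+d\coth d+\log(d/\sinh d)}{1-\rho}.$$
The numerator has derivative $1/d-d/\sinh^2d>0$ in $d$. This proves the monotonicity.

The functions $F_1$ and $F_2$ are positive and grow at most polynomially. As $x\to\infty$, $r$ therefore tends to $\lim_{v\downarrow0}F_1/F_2$. This limit is $\ell(\rho)$ if $\rho<1$, by Case 2, and one otherwise, by Case 1.

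**Proof of Theorem 1(iv).** Let $\omega(s)=s\log s-s+1$, so that $\omega(1)=0$ and $\omega'(s)=\log s$. By (7) and integration by parts,
$$\frac\nu x=\frac{\int_1^\infty\omega'(s)e^{x\varphi(s)}ds}{x\int_1^\infty s^{-1}\omega(s)e^{x\varphi(s)}ds}=\frac{\int_1^\infty(-\varphi'(s))\,\omega(s)e^{x\varphi(s)}ds}{\int_1^\infty s^{-1}\omega(s)e^{x\varphi(s)}ds}.$$
Substitute $v=\varphi^*-\varphi(s)$ on each monotone branch of $\varphi$. The ratio becomes $\int e^{-xv}G_1\,dv\big/\int e^{-xv}G_2\,dv$, where
$$G_1=\omega(\beta)-\omega(\alpha),\qquad G_2=\frac{\omega(\beta)}{\rho\beta-1}+\frac{\omega(\alpha)}{1-\rho\alpha}.$$
The terms in $\alpha$ are omitted when $\alpha=1$. With $\tau=\omega(\alpha)/\omega(\beta)\in[0,1)$,
$$\frac{G_1}{G_2}=(1-\tau)\Big/\Big(\frac1{\rho\beta-1}+\frac\tau{1-\rho\alpha}\Big).$$
As $v$ grows, $\beta$ strictly increases, while $\alpha$ and $\tau$ do not increase. So $G_1/G_2$ strictly increases, and (C) completes the proof. ∎

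**Proof of Lemma 1.** Let a prime denote $d/dx$ along the level curve, so that $a'=P$.

(i) We have $\rho'=(P-\rho)/x>0$. Differentiating $P=\sigma H_x$ in $a$, and using $H_{xa}=\sigma_x/\sigma^2$, gives
$$\sigma'=\sigma_x+P\sigma_a=\sigma P_a>0.$$

(ii) As a function of $(x,\rho)$, $r$ strictly decreases in each variable, by Theorem 1(i) and (iii). Both variables increase along the curve. Also,
$$\frac d{da}\,\frac{x-a}{\sqrt a}=\frac x{a^{3/2}}\Big(\frac1r-\frac{1+\rho}2\Big)<0,$$
because $r>2/(1+\eta)>2/(1+\rho)$.

(iii) By (3), $P'=P_x+PP_a\le(P-\rho)P_a$. Therefore
$$\sigma\Big(\frac{P-c}\sigma\Big)'=P'-(P-c)P_a\le-(\rho-c)P_a.$$
This is negative where $\rho>c$, and $\rho=c$ at no more than one point. ∎

## Appendix B: Proof of Theorem 2

**Proof of part (i).** If nobody is active, a provider gains by installing a small capacity. If only one provider is active, it gains by halving its capacity. So an equilibrium has $m\ge2$ active providers.

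Each active provider could exit, so $\rho_i\ge c$. By (2), its first-order condition is
$$\frac{P_i-c}{\sigma_i}\,(W-\sigma_i)=c.$$
Both factors are positive. If $0<x_i<x_j$, Lemma 1 shows that both are strictly larger for $i$ than for $j$, which is impossible.

All active providers thus have the same capacity $y$. The first-order condition becomes (5), and $\rho\ge c$ gives $y\le\Lambda/(cm)$. Hence $m\le m^*$ and $y=y_m$.

**Proof of part (ii).** Write $y=y_m$ and $\rho_0=\Lambda/(my)\ge c$. Suppose an active provider changes its capacity to $x>0$. Denote its load by $\lambda(x)$, its load per server by $\rho(x)$, and its profit by $\Pi(x)$. Define
$$F(\rho)=\frac{m-1}m\,P(y,\rho y).$$
This function is smooth and increasing, and $F(\rho_0)=c$.

If $x<y$, Theorem 1(iii) gives $P(x,\lambda(x))>P(y,\rho(x)y)$. By Lemma 1(i), the deviator also has a smaller $\sigma$ than each active rival, so $1-\sigma/W>(m-1)/m$. Both inequalities reverse if $x>y$. By (2),
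$$\lambda'(x)>F(\rho(x))\ \text{ for }x<y,\qquad\lambda'(x)<F(\rho(x))\ \text{ for }x>y. \tag{9}$$

*Step 1: Shrinking.* Exit gives $0\le\Pi(y)$. Suppose that $\Pi(x_1)\ge\Pi(y)$ for some $0<x_1<y$. Then $\Pi$ attains its maximum over $[x_1,y]$ at some $x_2<y$. From $x_2(\rho(x_2)-c)\ge y(\rho_0-c)$ we get $\rho(x_2)\ge\rho_0$. By (9), $\Pi'(x_2)>0$, which contradicts maximality.

*Step 2: Expanding.* We claim that $\rho(x)\le\rho_0$ for all $x\ge y$. Otherwise there are $y\le x_0<x_1$ with $\rho(x_0)=\rho_0$ and $\rho>\rho_0$ on $(x_0,x_1]$. On this interval, (9) and $\rho>c=F(\rho_0)$ give
$$x\rho'=\lambda'-\rho<F(\rho)-F(\rho_0)\le L(\rho-\rho_0)$$
for some finite $L$. Gronwall's inequality then gives $\rho\le\rho_0$ there, a contradiction. The claim and (9) show that $\Pi'(x)<0$ for all $x>y$.

*Step 3: Entry.* An inactive provider cannot profit from $x\ge\Lambda/c$. For $0<x<\Lambda/c$, it attracts more than $cx$ exactly when $B(x,cx)<B(y,(\Lambda-cx)/m)$. This gives (6).

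**Proof of part (iii).** Let $m=m^*\ge3$, $y=y_m$ and $\kappa=\Lambda/(cmy)\ge1$. Let $H_0$, $I_0$ and $\nu_0$ be the values of $H$, $I$ and $\nu$ at $(y,cy)$.

*Step 1: Reduction to an algebraic inequality.* By (8), $H(x,cx)$ increases in $x$, so $\eta=c(1-B)$ increases too. By (8) and Theorem 1(iii), $H(x,cx)$ is then concave in $x$. Also, $H$ is convex in $\log a$. For $x=ty<\Lambda/c$, the two tangent bounds are
$$H(x,cx)\le H_0+I_0\frac{t-1}{\nu_0-1},\qquad H\Big(y,\frac{\Lambda-cx}m\Big)\ge H_0-I_0\log\Big(\kappa-\frac tm\Big).$$
Put $z=(\nu_0-1)/m$. Since $\log u\le\log z+u/z-1\le z-2+u/z$,
$$\frac{t-1}{\nu_0-1}+\log\Big(\kappa-\frac tm\Big)\le\frac{\kappa+(z-1)^2-1-1/m}z.$$
Thus (6) follows from
$$\kappa+\frac{(\nu_0-m-1)^2}{m^2}\le1+\frac1m. \tag{10}$$

*Step 2: The case $\nu_0\le m+1$.* By (5) and Theorem 1(ii),
$$\frac{cm}{m-1}=P(y,\kappa cy)\ge\sqrt\kappa\,P(y,cy)=\sqrt\kappa\,\frac{c\nu_0}{\nu_0-1}.$$
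Hence $\nu_0\ge m$, and
$$\kappa\le\Big(\frac{m(\nu_0-1)}{(m-1)\nu_0}\Big)^2\le\Big(\frac{m^2}{m^2-1}\Big)^2\le1+\frac3{m^2}.$$
The last inequality is equivalent to $m^4-5m^2+3\ge0$, which holds for $m\ge3$. The left side of (10) is thus at most $1+4/m^2$, which suffices for $m\ge4$.

For $m=3$, the left side is at most $(15/14)^2+1/9$ when $\nu_0\le7/2$, and at most $(9/8)^2+1/36$ when $\nu_0\ge7/2$. Both numbers are below $4/3$.

*Step 3: The case $\nu_0>m+1$.* Let $\hat x=\Lambda/(c(m+1))=y\kappa m/(m+1)$. Since $m+1$ is not viable, $\nu(\hat x,c\hat x)<m+1$. Theorem 1(iii) gives $y>\hat x$, and Theorem 1(iv) then gives
$$\nu_0<(m+1)\frac y{\hat x}=\frac{(m+1)^2}{\kappa m}\le\frac{(m+1)^2}m.$$
Put $\delta=\nu_0-m-1$. Then $0<\delta<(m+1)/m\le m^2/(m+1)$, where the last step uses $m\ge3$. Consequently,
$$1+\frac1m-\kappa>\frac{(m+1)\delta}{m\nu_0}>\frac\delta{m+1}>\frac{\delta^2}{m^2}.$$
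This proves (10). The existence claim now follows from part (ii). ∎

## Appendix C: Remaining Proofs

**Proof of Theorem 3.** By Theorem 1(iii), $\nu(x,cx)$ strictly increases in $x$. So (4) is preserved when $\Lambda$ increases. For $c<1$, the limit of $\nu(x,cx)$ is $M(c)$. An integer $m\ge M(c)$ is therefore never viable, and an integer $m<M(c)$ is viable for all large $\Lambda$. This proves (i).

For (ii), formula (7) gives
$$\nu=\frac{\mathbb E\log S}{\mathbb E[\log S-1+1/S]}.$$
For $s\ge1$, the two integrands are at most $s-1$ and $(s-1)^2/2$. They are asymptotic to these bounds as $s\downarrow1$.

If $c=1$, the unnormalized density of $\sqrt x(S-1)$ is $(1+v/\sqrt x)^xe^{-v\sqrt x}$. It tends to $e^{-v^2/2}$, and is at most $(1+v)e^{-v}$ for $x\ge1$. Dominated convergence gives $\nu(x,x)\sim\sqrt{8x/\pi}$.

If $c>1$, the unnormalized density of $x(S-1)$ is $(1+v/x)^xe^{-cv}$, which increases to $e^{-(c-1)v}$. This gives $\nu(x,cx)\sim(c-1)x$.

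Finally, $m^*=\lfloor t\rfloor$, where $t=\nu(x,cx)$ and $x=\Lambda/(ct)$. Here $x\to\infty$ as $\Lambda\to\infty$. Solving for $t$ gives both asymptotic formulas. ∎

**Proof of Theorem 4.** Formula (2) holds for active coalitions, with
$$W=\sum_C\sigma_C-B\Lambda'(B).$$
So the numbers $w_C=\sigma_C/W$ sum to at most one. It suffices to show that each exceeds $1/M(c)$. Since $M(c)>1$, we may assume $w_C<1$.

Let $R_C$ be the revenue of $C$, and let $R_C'$ be its derivative in $x_C$. Put $\theta=R_C/x_C$, which is either $\rho_C$ or $\eta_C$. Choose $i\in C$ with $x_i>0$. Its profit is $x_i(\theta-c_i)$, so $\theta\ge c_i$. Its first-order condition gives
$$R_C'=\theta-\frac{x_C}{x_i}(\theta-c_i)\le c_i.$$

Extra capacity lowers the common blocking probability. For either kind of revenue, (2) therefore gives $R_C'\ge\theta r_C(1-w_C)$. Since $\theta\ge\eta_C$, Theorem 1(i) gives
$$\theta r_C>\theta\,\ell(\theta)=p(\theta)\ge p(c_i)=c_i\,\ell(c_i).$$
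Hence $1-w_C<1/\ell(c_i)\le1/\ell(c)$, that is, $w_C>1/M(c)$. ∎

**Proof of Theorem 5.** Let $\rho_m$ and $r_m$ be the values of $\rho$ and $r$ in the $m$-profile. From (5) and $\rho_m\ge c$ we have $r_m\le m/(m-1)$.

(i) Follow the level curve $B=B_m$ from $(y_m,\Lambda/m)$ to the point $(\tilde x,\Lambda/j)$. By Lemma 1, $r\le r_m$ on this arc. Thus $d\log\rho/d\log a=1-1/r\le1/m$, and
$$P\Big(\tilde x,\frac\Lambda j\Big)\le\frac{cm}{m-1}\Big(\frac mj\Big)^{1/m}<\frac{cj}{j-1}=P\Big(y_j,\frac\Lambda j\Big).$$
The strict inequality holds because
$$\log\frac j{j-1}-\log\frac m{m-1}=\int_j^m\frac{dt}{t(t-1)}>\frac1m\log\frac mj.$$
By (3), $y_j<\tilde x$, so $B_j>B_m$. Also $\rho_j>\Lambda/(j\tilde x)>\rho_m$, so $jy_j<my_m$.

(ii) Take $j=2$. Theorem 1(i) gives $r_2<r(\tilde x,\Lambda/2)\le r_m$. With $s=(m-1)/m$, equation (5) gives
$$(m-1)\Pi^{(m)}=\Lambda s(1-r_ms),\qquad\Pi^{(2)}=\frac\Lambda2\Big(1-\frac{r_2}2\Big).$$
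For $r>1$ and $s\ge1/2$, the expression $s(1-rs)$ strictly decreases in both variables. The claim follows. ∎

**Proof of Theorem 6.** Put $\bar K=\mathbb EK$ and $t=c\,\mathbb EX/\Lambda$. Every provider can secure zero, and the expected profits sum to at most $\Lambda(1-t)$. Thus $t\le1$. Since $K\ge1/n$, some provider $i$ has expected profit at most $\Lambda(1-t)\bar K$.

Let this provider deviate to $z$. For a given realization, write its new load as $\lambda=\Lambda(1-u)$. We claim that
$$u^3\le X^2K/z^2, \tag{11}$$
where $X$ and $K$ refer to the capacities before the deviation.

Assume $u>0$. Since $z\ge\Lambda$, we have $z-\lambda\ge zu$. Let $a_j$ be the new load of an active rival $j$. If $x_j\le z$, Lemma 1(ii) gives
$$\frac{x_j}{\sqrt{a_j}}\ge\frac{x_j-a_j}{\sqrt{a_j}}\ge\frac{z-\lambda}{\sqrt\lambda}\ge\frac{zu}{\sqrt\Lambda}.$$
So $a_j\le\Lambda x_j^2/(zu)^2$. If $x_j>z$, the same bound holds because its right side exceeds $\Lambda$. The loads $a_j$ sum to $\Lambda u$, which proves (11).

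By (11) and Hölder's inequality, $\mathbb Eu\le(t/\gamma)^{2/3}\bar K^{1/3}$. The deviation earns $\Lambda(1-\gamma-\mathbb Eu)$ and is not profitable. Hence
$$1-\gamma\le(t/\gamma)^{2/3}\bar K^{1/3}+(1-t)\bar K.$$
If $\bar K\ge1/2$, the theorem is immediate. Otherwise $\bar K\le\frac23\gamma^{-2/3}\bar K^{1/3}$. Since $t^{2/3}+\frac23(1-t)\le1$, we conclude that $1-\gamma\le\gamma^{-2/3}\bar K^{1/3}$. Cubing gives the result. ∎

**Proof of Theorem 7.** By Theorem 3, the $m$-profile is defined for all large $\Lambda$. By Theorem 1(iii), $P(a/\rho,a)\to\max\{p(\rho),\rho\}$ as $a\to\infty$. The left side increases in $\rho$ by (3), and the limit is continuous and strictly increasing. So (5) gives $\rho_m\to\bar\rho$.

(i) Fix $\rho$ and let $x\to\infty$. If $\rho\ge1$, then $r\to1$, and $\ell(\eta)<r$ forces $\eta\to1$. If $\rho<1$, the right side of (8) is at least $(\ell(\rho)-1)(1-\rho)=h(\rho)>0$, so $B\to0$ and $\eta\to\rho$. In both cases, (8) gives
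$$\frac{H(x,\rho x)}x\to\bar h(\rho):=h(\min\{\rho,1\}),\qquad B(x,\rho x)\to\max\{0,1-1/\rho\}.$$
These functions are monotone in $\rho$ and have continuous limits, so the convergence is locally uniform. Substituting $x=\Lambda/(m\rho_m)$ proves (i).

(ii) Put $x=\xi\Lambda$ and $u=\bar\rho(1-c\xi)$. Then
$$\frac1\Lambda H(x,cx)\to\xi h(c),\qquad\frac1\Lambda H\Big(y_m,\frac{\Lambda-cx}m\Big)\to\frac{\bar h(u)}{m\bar\rho}.$$
Assign the first expression the value zero at $\xi=0$. Both expressions increase in $\xi$, so they converge uniformly on compact subsets of $[0,1/c)$. As $\xi\to1/c$, the first stays bounded and the limit of the second diverges. Hence (6) holds for large $\Lambda$ if the second limit exceeds the first throughout $[0,1/c)$. It fails for large $\Lambda$ if the second is smaller somewhere.

The difference of the limits, multiplied by $m\bar\rho$, is
$$\bar h(u)-k(\bar\rho-u),\qquad0<u\le\bar\rho.$$
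Over all $u>0$, this function has minimum $\log(1+k)-k\bar\rho$, attained at $u=1/(1+k)$. If the minimum is positive, (6) eventually holds. If it is negative, then $\bar\rho>\log(1+k)/k>1/(1+k)$. The minimizer then lies in the allowed range, and (6) eventually fails. ∎
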